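# Posing Unordered Point Clouds: Informational Limits and Optimal Constructions for Noise-Stable Canonicalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canonicalization makes a predictor invariant to rotations by moving each input to a standard pose. Frame averaging does the same with a short list of poses. Every such choice of a single pose is known to have discontinuities, but this leaves open how much noise a pose can withstand on typical data. We answer this question for unordered clouds of $n\ge d$ standard Gaussian points in $\mathbb R^d$. A stable canonicalization exists if and only if the noise variance $t$ is $o(\log\log d/\log d)$, whatever the value of $n$. Weighted frames of quasi-polynomial size have the same threshold, and constant noise requires $\exp(d^{\Omega(1)})$ poses. When the pose may embed the cloud isometrically in dimension $m\gg d$, we determine the whole transition: the optimal correlation between the clean and noisy poses is $\exp(-2t\log d/\log\log d)+o(1)$. The impossibility results cover all measurable rules, and the matching constructions use polynomials indexed by graphs.

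## 1 Introduction

Many learning tasks take as input a set of vectors whose orientation and ordering carry no meaning. Examples are shapes, molecules, sets of embeddings, and spectral encodings of graphs with repeated eigenvalues. A popular way to respect these symmetries is to compute a pose from the cloud, express the cloud in that pose, and pass the result to an ordinary network.

Poses can be obtained from principal axes (Puny et al., 2022), learned (Kaba et al., 2023), or averaged with input-dependent weights (Dym et al., 2024). Puny et al. (2022, Appendix B) single out *stability* as a desirable property: the poses of a noisy input should be close to those of the clean input. They assess it experimentally. Recent work reports that canonical poses are in fact fragile under noise (Zhang and She, 2026; Chowdhury et al., 2026). Is this a defect of the current rules, or of canonicalization itself?

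We study this question in a Gaussian model. Let $X=(x_1,\dots,x_n)$ and $Z$ be independent $d\times n$ matrices with i.i.d. $\mathcal N(0,1)$ entries, and let

$$X'=e^{-t}X+\sqrt{1-e^{-2t}}\,Z, \tag{1}$$

where $t>0$ is the noise level. A canonicalization is a map $F$, with orthogonal matrices as values, such that $F(RXP)=RF(X)$ for every orthogonal $R$ and every permutation matrix $P$. The *stable canonicalization problem* asks for which $t$ one can have $F(X')\approx F(X)$.

To our knowledge, no bound valid for all canonicalizations was known for this problem. The answer is governed by

$$\kappa:=\frac{2\log d}{\log\log d}.$$

We prove the following, for all $n\ge d$.

- *(i)* We give a non-asymptotic upper bound on the stability of every weighted frame. It shows that:
  - *(i.a)* the correlation between $F(X)$ and $F(X')$ is at most $e^{-t\kappa}+o(1)$;
  - *(i.b)* frames of quasi-polynomial size decorrelate when $t\kappa\to\infty$, and stability at constant $t$ requires $\exp(d^{\Omega(1)})$ poses.
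- *(ii)* We construct a canonicalization into dimension $m\gg d$ that attains $e^{-t\kappa}-o(1)$, simultaneously for all $t$.
- *(iii)* We convert it into an ordinary canonicalization, with values in $\mathcal O(d)$, that is stable whenever $t\kappa\to0$.

### 1.1 Discussion and related work

*Continuity.* Dym et al. (2024) prove that the action of $\mathcal O(d)$ on $\mathbb R^{d\times n}$ has no continuous canonicalization when $n>d$. They restore continuity with weighted frames of $O(n^{d-1})$ poses. Their obstruction is topological, so it allows rules that behave well outside a set of tiny probability. Our bounds concern typical inputs and random noise.

*Aligning two clouds.* A stable canonicalization aligns two clouds while looking at each one separately. Looking at both together is the Procrustes matching problem. Even et al. (2024) solve it in high dimension for any $t=o(1)$, and Niu et al. (2026) do so in polynomial time for small constant $t$. Our results separate the two tasks: for $1/\kappa\ll t\ll 1$, joint alignment is possible and canonicalization is not. Table 1 summarizes the comparison.

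| Reference | Task | Regime | Result |
|---|---|---|---|
| Dym et al. (2024) | pose of one cloud, worst case | $n>d$ | no continuous rule |
| Even et al. (2024) | joint alignment | $\log n\ll d$, $d\log d\ll n$ | possible if $t\to0$ |
| Niu et al. (2026) | joint alignment | $d\ge\mathrm{polylog}\,n$ | possible for small constant $t$ |
| This paper | pose of one cloud, model (1) | $n\ge d$ | possible iff $t\kappa\to0$ |

*Table 1: Earlier results and ours.*

*Symmetry and degree.* The description of noise sensitivity by low-degree weight goes back to Benjamini et al. (1999). Bourgain and Kalai (1997) showed that a large symmetry group pushes a Boolean function to high degree. Kunisky et al. (2024) index equivariant polynomials of a tensor by graphs with an open edge, and count these graphs to bound low-degree algorithms. We use such a count to bound the *rank* of the low-degree part of a pose, which gives a statement about all measurable rules.

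*Graph polynomials.* Hermite polynomials of inner products indexed by graphs were studied by Jones and Potechin (2022). Attaching non-isomorphic branches to a common root is a device from graph matching (Mao et al., 2023; Niu et al., 2026). Those works use trees, of which there are $e^{O(q)}$ with $q$ edges. Reaching the optimal threshold takes $q^{(1-o(1))q}$ different branches, so ours have many cycles.

### 1.2 Problem setting and metrics of performance

*Notations.* We write $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product, and $\|\cdot\|_F$, $\|\cdot\|_{op}$ for the Frobenius and operator norms. For a random matrix $A$ we set $\|A\|_{L^2}^2:=\mathbb E\|A\|_F^2/d$. Asymptotics are as $d\to\infty$. The parameters $n\ge d$, $t$, $m$ and $M$ may depend arbitrarily on $d$ unless stated otherwise.

*Poses and frames.* A *pose of width* $m\ge d$ is an element of
$$\mathcal V_m:=\{Q\in\mathbb R^{d\times m}:QQ^\top=I_d\}.$$
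The posed cloud $Q^\top X$ is an isometric copy of $X$ in $\mathbb R^m$. The usual case is $\mathcal V_d=\mathcal O(d)$.

A *frame of size $M$* is a measurable map $X\mapsto\mu_X$, where $\mu_X$ is a probability measure on $\mathcal V_m$ supported on at most $M$ points. We require that $\mu_{RXP}$ be the image of $\mu_X$ under $Q\mapsto RQ$, for all $R\in\mathcal O(d)$ and all permutation matrices $P$. It is enough that the frame be defined on an invariant set of full measure. A *canonicalization* is a frame of size one. More generally, a matrix-valued map $W$ is *equivariant* if $W(RXP)=RW(X)$.

*Performance metric.* The stability of a frame is

$$\mathrm{Stab}_t(\mu):=\mathbb E\Big[\max_\gamma\int\frac{\langle Q,Q'\rangle}{d}\,d\gamma(Q,Q')\Big], \tag{2}$$

where $\gamma$ ranges over the couplings of $\mu_X$ and $\mu_{X'}$. The two lists of poses are thus matched in the most favorable way. For a canonicalization,
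$$\mathrm{Stab}_t(F)=1-\tfrac12\|F(X)-F(X')\|_{L^2}^2.$$
Identical poses give the value $1$, and independent uniform poses give $0$.

*Comparison between metrics.* A permutation-invariant network sees the posed cloud only as a set. One might hope that it does not notice a change of pose. The next statement, proved in Appendix A.3, shows that in high dimension the transport cost between the two sets is determined by $\langle Q,Q'\rangle$.

**Proposition 1.** *Suppose $\log n\ll d\ll n$. With probability $1-o(1)$, uniformly over $Q,Q'\in\mathcal V_m$,*
$$\min_P\frac{\|Q^\top X-Q'^\top X'P\|_F^2}{2nd}=1-e^{-t}\max\Big(\frac{\langle Q,Q'\rangle}d,0\Big)+o(1).$$

*Organization of the paper.* Section 2 contains the impossibility results and Section 3 the constructions. All proofs are in the appendices.

## 2 Informational results

Our impossibility results all follow from one inequality, which involves neither the number of points nor the width.

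**Theorem 1.** *Let $\mu$ be a frame of size $M$ and of any width. For all $t>0$, all even $\ell\ge2$ and all integers $b\ge1$,*
$$\mathrm{Stab}_t(\mu)\le M^{2/\ell}\left(\frac{(6b\ell)^{b/2}}{d}+e^{-t(b-1)}\right).$$
*The same bound holds with $|\langle Q,Q'\rangle|$ in place of $\langle Q,Q'\rangle$ in (2).*

The proof is in Appendix B. Its idea is simplest for $M=1$. The equivariant vector-valued polynomials of degree at most $J$ form a space of dimension at most $J^{J/2+o(J)}$. Every column of the degree-$J$ truncation of $F$ lies in this space. For $J\le(1-\varepsilon)\kappa$ the truncation therefore has rank $o(d)$, and it can carry only a vanishing share of a pose. The rest of $F$ is damped by $e^{-tJ}$. Frames are handled by applying this argument to tensor powers of the poses.

### 2.1 A single pose

Taking $\ell=2$ gives the following bound, which Theorem 2 will show to be exact.

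**Corollary 1.** *Uniformly over $t>0$ and over canonicalizations $F$ of any width,*
$$\mathrm{Stab}_t(F)\le e^{-t\kappa}+o(1).$$

When $t\kappa\to\infty$, the posed clouds are then asymptotically as far apart as independent clouds, in the regime and the sense of Proposition 1. This includes noise levels that tend to zero.

### 2.2 Frames

The size of a frame enters only through an iterated logarithm.

**Corollary 2.** *Uniformly over $t>0$, $M\ge1$ and frames $\mu$ of size $M$,*
$$\mathrm{Stab}_t(\mu)\le\exp\left(2t-\frac{t\log d}{3\log\log(dM)}\right)+o(1).$$
*In particular, fix $t>0$ and $s\in(0,1)$. For large $d$, every frame with $\mathrm{Stab}_t(\mu)\ge s$ has*
$$M\ge d^{-1}\exp(d^{\,c}),\qquad c=\frac{t}{6t+3\log(2/s)}.$$

**Remark 1.** These bounds rely on the cloud being unordered. For an ordered cloud, the polar factor of $(x_1,\dots,x_d)$ has stability $1-o(1)$ for every $t\to0$, by inequality (10) below.

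## 3 Constructive aspects

### 3.1 Graph polynomials and the canonicalization rule

To match Corollary 1, we need many more than $d$ equivariant vectors of degree $(1+o(1))\kappa$. They must also spread over all directions of $\mathbb R^d$ on a typical input.

*Branches.* Fix an integer $k\ge41$ and set $r:=\lceil d^{1/(k-9)}\rceil$. For a large integer $q$, let $v:=\lfloor q/\log q\rfloor$. Call a graph *admissible* if it is a simple graph on $\mathbb Z/v\mathbb Z$, rooted at $0$, with $q$ edges, in which any two vertices at cyclic distance at most $2k+3$ are adjacent. Such a graph is connected and has minimum degree at least $4k+6$.

Let $q$ be minimal such that there are $r$ admissible graphs that are pairwise non-isomorphic as rooted graphs. Let $\mathcal G$ be such a family. Write $a_G$ for the number of root-preserving automorphisms of $G$.

*Polynomials.* For a $k$-subset $S\subseteq\mathcal G$, build a graph $\Gamma_S$ as follows. Take one copy of each $G\in S$, called a *branch*. Join each root to a new vertex, the *hub*, by an edge called a *spoke*. Finally attach one free half-edge to the hub. Then $\Gamma_S$ has $N:=kv+1$ vertices, $D:=k(q+1)$ edges and $K:=2D+1$ half-edges. Put $a_S:=\prod_{G\in S}a_G$.

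Let $H_p(x):=\mathbb E_z(x+\mathrm iz)^{\otimes p}$, with $z\sim\mathcal N(0,I_d)$, be the Hermite tensor of order $p$. Define

$$w_S(X):=\frac1{\sqrt{a_S\,n^N d^{D+1}}}\sum_{\substack{\varphi:V(\Gamma_S)\to[n]\\ \text{injective}}}\mathrm{contr}\Big(\bigotimes_{u\in V(\Gamma_S)}H_{\deg u}(x_{\varphi(u)})\Big)\in\mathbb R^d. \tag{3}$$

Here each half-edge carries one tensor index, and $\mathrm{contr}$ contracts the two indices of every edge. The free half-edge carries the output index.

> **Algorithm 1.** *Parameters:* $k$-subsets $S_1,\dots,S_m$ of $\mathcal G$ and a matrix $U\in\mathbb R^{m\times d}$, all fixed in advance.
> 1. Form $W(X):=\sqrt{d/m}\,\big(w_{S_1}(X),\dots,w_{S_m}(X)\big)$.
> 2. Let $F(X)\in\mathcal V_m$ be a polar factor of $W(X)$. *(Wide pose.)*
> 3. Let $F_\square(X)\in\mathcal O(d)$ be a polar factor of $F(X)U$. *(Square pose.)*

Polar factors are chosen equivariantly, as explained in Appendix A.2. The main estimate, proved in Appendix C, says that the columns of $W$ are as well spread as the cloud itself.

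**Proposition 2.** *Fix $k\ge41$ and suppose $m/d\to\infty$. Then $K\le\big(\frac k{k-9}+o(1)\big)\kappa$. The map $W$ is equivariant and satisfies $\mathbb E[W(X')\mid X]=e^{-tK}W(X)$. For a suitable choice of $S_1,\dots,S_m$,*
$$\|WW^\top-\Sigma\|_{L^2}=o(1),\qquad\text{where }\Sigma:=XX^\top/n.$$

### 3.2 Guarantees

The wide pose is asymptotically optimal at all noise levels at once.

**Theorem 2.** *If $m/d\to\infty$, there are canonicalizations $F$ of width $m$ such that*
$$\sup_{t>0}\big|\mathrm{Stab}_t(F)-e^{-t\kappa}\big|\to0.$$

Passing to a square pose preserves the scale of the transition.

**Theorem 3.** *Fix $c\in(0,12^{-3}]$. For large $d$ there is a canonicalization $F_\square$ with values in $\mathcal O(d)$ such that*
$$\mathrm{Stab}_t(F_\square)\ge(1-6c^{1/3})^{\max(1,\,t\kappa/c)}\qquad\text{for all }t>0.$$

Both theorems are proved in Appendix D. Together with Corollary 2, the second one locates the threshold.

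**Corollary 3.** *Suppose $1\le M\le\exp((\log d)^{O(1)})$. Let $S^\star$ be the supremum of $\mathrm{Stab}_t$ over frames of size $M$ with poses in $\mathcal O(d)$. Then*
$$S^\star\to1\iff t\ll\frac{\log\log d}{\log d},\qquad S^\star\to0\iff t\gg\frac{\log\log d}{\log d}.$$

## Conclusion

For unordered Gaussian clouds, stable canonicalization is possible exactly below the noise scale $\log\log d/\log d$. Neither more points nor a quasi-polynomial number of poses changes this scale.

Three questions remain open. For square poses we locate the transition but do not find its exact profile. At constant noise we do not determine the optimal frame size, which lies between our bound and the $\exp(O(d^2))$ poses obtained by discretizing the group. Finally, direct evaluation of (3) takes time $n^{O(\kappa)}$, and we do not know whether the threshold can be reached in polynomial time.

## Appendix A. Useful results

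### A.1 Standard facts

*Hermite expansion* (Janson, 1997). A square-integrable matrix-valued function has an orthogonal expansion $F=\sum_jF_j$ by Hermite degree, with $\mathbb E[F_j(X')\mid X]=e^{-tj}F_j(X)$. Hence

$$\mathbb E\langle F(X),F(X')\rangle=\sum_{j\ge0}e^{-tj}\,\mathbb E\|F_j(X)\|_F^2. \tag{4}$$

The projections $F\mapsto F_j$ commute with orthogonal changes of variables.

For a canonicalization, (4) reads $\mathrm{Stab}_t=\sum_jp_je^{-tj}$ with $(p_j)$ a probability vector. So $\mathrm{Stab}_t$ is nonnegative and nonincreasing in $t$. By Jensen's inequality,

$$\mathrm{Stab}_t\ge(\mathrm{Stab}_{t_0})^{t/t_0}\qquad\text{for }t\ge t_0. \tag{5}$$

*Wick's formula* (Janson, 1997, Chapter 3). For $x\sim\mathcal N(0,I_d)$, the tensor $\mathbb E\bigotimes_iH_{p_i}(x)$ is a sum of products of Kronecker deltas. The sum runs over the perfect matchings of the indices that never pair two indices of the same factor.

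*First fundamental theorem* (Weyl, 1939). Every $\mathcal O(d)$-invariant polynomial of finitely many vectors in $\mathbb R^d$ is a polynomial in their inner products.

*Small singular values.* For fixed $\eta\in(0,1)$ and any $n\ge d$,

$$d^{-1}\,\mathbb E\operatorname{Tr}\big[\eta(\Sigma+\eta I)^{-1}\big]\le4\sqrt\eta+o(1). \tag{6}$$

To see this, pass to a subsequence along which $d/n\to\lambda\in[0,1]$ and apply the Marchenko–Pastur theorem. If $\lambda\le1/4$, the limit law is supported in $[1/4,4]$. Otherwise its density is at most $4/(\pi\sqrt x)$.

Similarly, by the quarter-circle law, a $d\times d$ matrix with i.i.d. $\mathcal N(0,1/d)$ entries has on average at most $(\eta+o(1))d$ singular values below $\eta$.

### A.2 Equivariant polar factors

A polar factor of $A\in\mathbb R^{d\times m}$ is a matrix $O_1O_2^\top\in\mathcal V_m$, where $A=O_1\Lambda O_2^\top$ is a singular value decomposition with $\Lambda$ of size $d\times d$. Fix a Borel selection $\mathrm{Pol}$ of polar factors.

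Let $Q_0(X)$ be the Gram–Schmidt basis of the $d$ longest columns of $X$, taken by decreasing norm. It is equivariant and defined on an invariant set of full measure. If $W$ is equivariant, then $Q_0\,\mathrm{Pol}(Q_0^\top W)$ is equivariant and is a polar factor of $W$. We always use this choice.

### A.3 Proof of Proposition 1

We use the Hanson–Wright and net argument of Even et al. (2024, Appendix E.2).

Fix a permutation matrix $P$ and a matrix $A$ with $\|A\|_{op}\le1$. Then $\langle X,AX'P\rangle$ is a quadratic form of operator norm at most $1$ in the $2nd$ entries of $(X,Z)$. Its mean is $e^{-t}\operatorname{Tr}A\operatorname{Tr}P$. By the Hanson–Wright inequality, for $\varepsilon\in(0,1)$ it deviates from its mean by more than $\varepsilon nd$ with probability at most $2e^{-c\varepsilon^2nd}$.

The deviation is linear in $A$. Its supremum over the unit ball is therefore at most twice its maximum over a $1/2$-net, which can be taken of size $5^{d^2}$. Since $5^{d^2}n!=e^{o(nd)}$, all deviations are $o(nd)$ with probability $1-o(1)$.

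Now take $A=QQ'^\top$, so that $\operatorname{Tr}A=\langle Q,Q'\rangle$ and
$$\|Q^\top X-Q'^\top X'P\|_F^2=\|X\|_F^2+\|X'\|_F^2-2\langle X,AX'P\rangle.$$
With probability $1-o(1)$, both squared norms on the right are $(1+o(1))nd$. Finally, $\max_P\operatorname{Tr}A\operatorname{Tr}P=n\max(\operatorname{Tr}A,0)$. ∎

## Appendix B. Proofs of Section 2

### B.1 Proof of Theorem 1

Put $J:=(b-1)\ell$ and $z(Q,Q'):=\langle Q,Q'\rangle/d$.

***Step 1: counting equivariant polynomials.*** Let $\mathcal C$ be the space of polynomial maps $p:\mathbb R^{d\times n}\to(\mathbb R^d)^{\otimes\ell}$ of degree at most $J$ that satisfy $p(RXP)=R^{\otimes\ell}p(X)$. We claim that

$$\dim\mathcal C\le(6b\ell)^{b\ell/2}. \tag{7}$$

A map $p\in\mathcal C$ is determined by the polynomial $\langle p(X),y_1\otimes\dots\otimes y_\ell\rangle$, which is $\mathcal O(d)$-invariant. By the first fundamental theorem, it is a linear combination of products of inner products. By homogeneity, we may keep only the products that are linear in each $y_j$ and have degree at most $J$ in $X$. Each of these has at most $u:=b\ell/2$ factors.

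Now average over permutations of the columns of $X$, which leaves $p$ unchanged. Products that differ by a relabeling of the columns have the same average. So it suffices to use the averages of products involving only the $y_j$ and the first $\min(J,n)$ columns.

These are at most $2u$ vectors, with at most $u(2u+1)$ inner products. The number of products is thus at most
$$\binom{u(2u+1)+u}{u}\le\big(e(2u+2)\big)^u\le(12u)^u,$$
which is (7).

***Step 2: the low-degree part has low rank.*** Define the $d^\ell\times m^\ell$ matrix
$$\Phi(X):=\int Q^{\otimes\ell}\,d\mu_X(Q).$$
It satisfies $\|\Phi\|_{op}\le1$, $\|\Phi\|_F^2\le d^\ell$ and $\Phi(RXP)=R^{\otimes\ell}\Phi(X)$.

Let $\Psi$ be its projection on degrees at most $J$. Every column of $\Psi$ belongs to $\mathcal C$. Hence, for each $X$, all columns of $\Psi(X)$ lie in the subspace $\{p(X):p\in\mathcal C\}$, and $\operatorname{rank}\Psi(X)\le\dim\mathcal C$. Writing $\|\cdot\|_*$ for the nuclear norm,
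$$\mathbb E\|\Psi\|_F^2=\mathbb E\langle\Phi,\Psi\rangle\le\mathbb E\|\Psi\|_*\le\sqrt{\dim\mathcal C}\,\big(\mathbb E\|\Psi\|_F^2\big)^{1/2}.$$
So $\mathbb E\|\Psi\|_F^2\le\dim\mathcal C$. By (4),

$$\mathbb E\iint z^\ell\,d\mu_X\,d\mu_{X'}=d^{-\ell}\,\mathbb E\langle\Phi(X),\Phi(X')\rangle\le d^{-\ell}\dim\mathcal C+e^{-tJ}. \tag{8}$$

***Step 3: from the product coupling to any coupling.*** Any coupling $\gamma$ of $\mu_X$ and $\mu_{X'}$ has at most $M^2$ atoms, and $\gamma(Q,Q')\le\sqrt{\mu_X(Q)\mu_{X'}(Q')}$. By the Jensen and Cauchy–Schwarz inequalities,
$$\Big(\int|z|\,d\gamma\Big)^{\ell/2}\le\int|z|^{\ell/2}d\gamma\le M\Big(\iint z^\ell\,d\mu_X\,d\mu_{X'}\Big)^{1/2}.$$
Raise this to the power $2/\ell$ and take expectations. Concavity of $x\mapsto x^{1/\ell}$ and (8) give
$$\mathbb E\max_\gamma\int|z|\,d\gamma\le M^{2/\ell}\big(d^{-\ell}\dim\mathcal C+e^{-tJ}\big)^{1/\ell}.$$
We conclude by (7) and the subadditivity of $x\mapsto x^{1/\ell}$. ∎

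### B.2 Proofs of Corollaries 1 and 2

For Corollary 1, fix $\varepsilon\in(0,1/4)$ and take $\ell=2$, $b=\lfloor(1-\varepsilon)\kappa\rfloor$. For large $d$ we have $12b\le\log d$ and $b-1\ge(1-2\varepsilon)\kappa$. Theorem 1 gives
$$\mathrm{Stab}_t(F)\le d^{-\varepsilon}+e^{-(1-2\varepsilon)t\kappa}\le d^{-\varepsilon}+e^{-t\kappa}+2\varepsilon.$$
Since $\varepsilon$ is arbitrary, the corollary follows.

For Corollary 2, put $L:=\log(dM)$, $\ell:=2\lceil L^2\rceil$ and $b:=\lfloor\log d/(3\log L)\rfloor$. If $b=0$, the claimed bound exceeds $1$ and there is nothing to prove.

Otherwise, for large $d$ we have $6b\ell\le L^4$, so $(6b\ell)^{b/2}\le d^{2/3}$. Also $M^{2/\ell}\le e^{1/\log d}$. Thus $\mathrm{Stab}_t(\mu)\le e^{-t(b-1)}+o(1)$, which gives the first claim. If $\mathrm{Stab}_t(\mu)\ge s$, the exponential in that claim is at least $s/2$ for large $d$. This rearranges to $L\ge d^{\,c}$. ∎

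## Appendix C. Proof of Proposition 2

In this appendix $k$ is fixed, and implicit constants may depend on it.

***Step 1: degree and equivariance.*** Let $q_0:=(2k+3)v=o(q)$ be the number of prescribed edges. The number of isomorphism classes of admissible graphs is at least
$$\frac1{v!}\binom{\binom v2-q_0}{q-q_0}\ge v^{-v}\Big(\frac{q}{3\log^2q}\Big)^{q-q_0}=e^{(1-o(1))q\log q}.$$
By minimality of $q$, we have $q\to\infty$ and

$$q\log q\le(1+o(1))\log r. \tag{9}$$

Hence $q\le(1+o(1))\log r/\log\log r$, which gives the bound on $K=2k(q+1)+1$.

We have $H_p(Rx)=R^{\otimes p}H_p(x)$, and the sum (3) is symmetric in the columns of $X$. So $w_S$ is equivariant. Since $\varphi$ is injective, each coordinate of $w_S$ is a combination of multivariate Hermite polynomials of degree exactly $K$. This gives the formula for $\mathbb E[W(X')\mid X]$.

***Step 2: diagrams.*** A product of inner products $\langle w_S,w_T\rangle$ is represented by disjoint *copies* of the graphs $\Gamma$, whose free half-edges are joined in pairs. We call the new edges *bridges*. A *diagram* consists of:

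- a partition of all vertices into *blocks*, each containing at most one vertex of each copy;
- a perfect matching of all half-edges, which only pairs half-edges at distinct vertices of a common block.

The blocks record which vertices receive the same label in $[n]$. Each has at least two vertices. Following edges and matched pairs alternately splits the edges into *loops*. The length of a loop is its number of edges.

By Wick's formula, the expectation of the product, before normalization, is
$$\sum_{\text{diagrams}}(n)_{\#\text{blocks}}\;d^{\#\text{loops}},\qquad (n)_j:=n(n-1)\cdots(n-j+1).$$
All terms are nonnegative.

***Step 3: a lower bound on $\mathbb E\,w_S^\top\Sigma w_S$.*** Write $\Sigma=I+n^{-1}\sum_iH_2(x_i)$.

In $\mathbb E\|w_S\|^2$, keep only the $a_S$ diagrams that identify the two copies through automorphisms of the branches. Each has $N$ blocks and $D+1$ loops.

In $\sum_i\mathbb E\,w_S^\top H_2(x_i)w_S$, the factor $H_2$ is one additional vertex, joined to both hubs. Keep the same identifications, put this vertex in the block of the hubs, and close each of its two edges into a loop of length one. Each such diagram has $N$ blocks and $D+2$ loops.

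Since $N=O(\log d)$, we have $(n)_N/n^N\to1$. Therefore
$$\mathbb E\,w_S^\top\Sigma w_S\ge1+d/n-o(1).$$

***Step 4: fourth moments.*** The remaining ingredient is the following lemma.

**Lemma 1.** *Uniformly over $k$-subsets $S,T\subseteq\mathcal G$, we have $\mathbb E\langle w_S,w_T\rangle^2=O(1)$. If $|S\setminus T|\ge9$, then*
$$d\,\mathbb E\langle w_S,w_T\rangle^2\le1+3^{|S\cap T|}\,d/n+o(1).$$

*Proof.* Take copies $1,2,3,4$ of $\Gamma_S,\Gamma_T,\Gamma_S,\Gamma_T$, with hubs $h_1,\dots,h_4$ and bridges $h_1h_2$ and $h_3h_4$. There are $4N$ vertices and $4D+2$ edges. Using $(n)_j\le n^j$,
$$d\,\mathbb E\langle w_S,w_T\rangle^2\le\frac1{a_Sa_T}\sum_{\text{diagrams}}\ \prod_{\text{blocks }B}n^{1-|B|/2}\prod_{\text{loops }C}d^{1-|C|/2}.$$
We call each summand the *weight* of its diagram.

Call a branch *clean* if all its vertices lie in blocks of size two, and all its edges and its spoke lie in loops of length two. Otherwise call it *dirty*. Let $j\le4k$ be the number of dirty branches.

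*(a) Weights.* A loop of length one is an edge with both ends in one block, so it is a bridge. We assign its factor $d^{1/2}$ to that block.

Consider a block with $p$ hubs and $s\ge1$ branch vertices. A branch vertex has at least $4k+6$ half-edges, while all hubs together have only $4k+4$. Hence $s\ge2$. If $p+s\ge3$, then $n\ge d$ bounds the factor of this block by
$$d^{1-(p+s)/2+p/4}\le d^{-s/8}.$$
A loop $C$ of length at least three has factor at most $d^{-|C|/6}$. So these blocks and loops together contribute at most $d^{-j/8}$.

The only other factors different from $1$ come from blocks made of hubs alone. A block of three or four hubs has factor at most $1$, since $n\ge d$. A block of two hubs has factor $1$, except for $\{h_1,h_2\}$ and $\{h_3,h_4\}$, whose factors are at most $d^{1/2}$ each. Call a diagram *special* if it has one of these two blocks.

The weight is thus at most $d^{1-j/8}$ for special diagrams, and at most $d^{-j/8}$ for the others.

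*(b) Clean branches come in isomorphic pairs.* Let $G$ be a clean branch, and send each of its vertices to the other vertex of its block. This map is injective, and by (a) its values are branch vertices. It sends edges to edges, because the loops through the edges of $G$ have length two.

Since $G$ is connected, the image lies in a single branch $G'$ of another copy. Both branches have $v$ vertices and $q$ edges, so the map is an isomorphism. The only half-edge of $G'$ left unused is that of its spoke. Hence the roots correspond and the two spokes form a loop. In particular $G'$ is clean, and the hubs of $G$ and $G'$ share a block.

*(c) Counting.* There are $O(1)$ ways to choose the clean branches and to pair them. A pair of type $G$ admits $a_G$ isomorphisms. Each isomorphism fixes the matching on these branches and their spokes, as the graphs are simple. The product of these numbers is at most the product of $a_G^{1/2}$ over all $4k$ branches, which is $a_Sa_T$.

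It remains to partition $jv+4$ vertices and to match $2j(q+1)+4$ half-edges. For $j=0$ there are $O(1)$ choices. For $j\ge1$, by (9), the number of choices is at most
$$(jv+4)^{jv+4}\,(2j(q+1)+4)^{j(q+1)+2}=e^{(1+o(1))jq\log q}\le r^{2j}=O(d^{j/16}).$$
The last step uses $k\ge41$.

So, after division by $a_Sa_T$, the special diagrams with $j$ dirty branches contribute $O(d^{1-j/16})$, and the others contribute $O(d^{-j/16})$. This proves the first claim.

*(d) The case $|S\setminus T|\ge9$.* Suppose $\{h_1,h_2\}$ is a block. By (b), every clean branch of copy 1 or 2 has its type in $S\cap T$, so $j\ge18$. The same holds if $\{h_3,h_4\}$ is a block. Special diagrams therefore contribute $o(1)$. So do all other diagrams with $j\ge1$.

If $j=0$, no hub shares a block with a branch vertex. By (b) and $S\ne T$, only two partitions of the hubs are possible.

- For $\{h_1,h_3\},\{h_2,h_4\}$, the pairing of the branches is forced. There are $a_Sa_T$ diagrams, each of weight $1$.
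- For $\{h_1,h_2,h_3,h_4\}$, the branches can be paired in $3^{|S\cap T|}$ ways, each with $a_Sa_T$ choices of isomorphisms. The three matchings of the bridge half-edges give the weights $d/n$, $1/n$ and $1/n$.

Adding these contributions proves the lemma. ∎

***Step 5: conclusion.*** Draw $S_1,\dots,S_m$ independently and uniformly. For $i\ne i'$,
$$\mathbb P(S_i\cap S_{i'}\ne\varnothing)=O(1/r),\qquad\mathbb P(|S_i\setminus S_{i'}|\le8)=O(r^{8-k})=o(1/d).$$
Averaging over this draw as well, Lemma 1 gives
$$\frac1d\,\mathbb E\operatorname{Tr}(WW^\top)^2=\frac d{m^2}\sum_{i,i'}\mathbb E\langle w_{S_i},w_{S_{i'}}\rangle^2\le1+\frac dn+O\Big(\frac dm\Big)+o(1).$$
Step 3 gives $d^{-1}\mathbb E\operatorname{Tr}(WW^\top\Sigma)\ge1+d/n-o(1)$. A direct computation gives $d^{-1}\mathbb E\operatorname{Tr}\Sigma^2=1+(d+1)/n$.

Expanding the square, $\|WW^\top-\Sigma\|_{L^2}^2$ is $o(1)$ on average over the draw. It is therefore $o(1)$ for some fixed $S_1,\dots,S_m$. ∎

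## Appendix D. Remaining proofs of Section 3

A prime denotes evaluation at $X'$.

### D.1 Proof of Theorem 2

Fix $k\ge41$. Take $W$ from Proposition 2 and let $F$ be its polar factor. Fix $\eta\in(0,1)$ and put $g(x):=(x+\eta)^{-1/2}$.

***Step 1: a perturbation bound.*** On $[0,\infty)$, the function $g$ takes values in $[0,\eta^{-1/2}]$ and is $\frac12\eta^{-3/2}$-Lipschitz. A scalar Lipschitz constant is also a Lipschitz constant for the Frobenius norm on symmetric matrices. By Proposition 2, $\|WW^\top\|_{L^2}\le2$ for large $d$.

For any random positive semidefinite matrices $A,B$, the Cauchy–Schwarz inequality then gives
$$\|(g(A)-g(B))W\|_{L^2}^2=\frac1d\,\mathbb E\big\langle(g(A)-g(B))^2,WW^\top\big\rangle\le\eta^{-2}\|A-B\|_{L^2}.$$
The same holds with $W'$ in place of $W$.

***Step 2: approximating the polar factor.*** Let $\sigma_1,\dots,\sigma_d$ be the singular values of $W$. Since $(1-a)^2\le1-a^2$ on $[0,1]$,
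$$\|F-g(WW^\top)W\|_F^2=\sum_i\Big(1-\frac{\sigma_i}{\sqrt{\sigma_i^2+\eta}}\Big)^2\le\operatorname{Tr}\big[\eta(WW^\top+\eta I)^{-1}\big].$$
The function $x\mapsto\eta/(x+\eta)$ is Lipschitz. So Proposition 2 and (6) bound the expectation of the right side by $(4\sqrt\eta+o(1))d$. Applying Step 1 with $A=WW^\top$ and $B=\Sigma$, we get
$$\|F-g(\Sigma)W\|_{L^2}\le2\eta^{1/4}+o(1).$$

Next, $\|\Sigma-\Sigma'\|_{L^2}^2=2(1-e^{-2t})(d+1)/n\le8t$. Applying the previous bound at $X'$, and then Step 1 again, we get uniformly over $t\le\kappa^{-1/2}$
$$\|F'-g(\Sigma)W'\|_{L^2}\le2\eta^{1/4}+o(1).$$

***Step 3: conclusion.*** Conditioning on $X$ gives
$$\mathbb E\langle F,g(\Sigma)W'\rangle=e^{-tK}\,\mathbb E\langle F,g(\Sigma)W\rangle.$$
Since $\|F\|_{L^2}=1$, Step 2 yields $|\mathrm{Stab}_t(F)-e^{-tK}|\le4\eta^{1/4}+o(1)$ for $t\le\kappa^{-1/2}$.

Here $\eta$ is arbitrary, and $K\le(1+\frac{10}{k-9})\kappa$ for large $d$. Hence, uniformly over these $t$,
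$$\mathrm{Stab}_t(F)\ge e^{-t\kappa}-\tfrac{10}{k-9}-o(1).$$
This also holds for $t>\kappa^{-1/2}$, because then $e^{-t\kappa}=o(1)$ and $\mathrm{Stab}_t(F)\ge0$.

Letting $k$ tend to infinity slowly enough with $d$ gives the lower bound. Corollary 1 gives the upper bound. ∎

### D.2 Proof of Theorem 3

Let $A,A'$ be $d\times d$ matrices with any joint law, each having i.i.d. $\mathcal N(0,1/d)$ entries. Let $O,O'$ be their polar factors. Let $\Pi$ be the Frobenius projection on the convex set $\{\|\cdot\|_{op}\le1\}$. It is $1$-Lipschitz and truncates singular values at $1$.

Thus $\|O-\Pi(A/\eta)\|_F^2$ is at most the number of singular values of $A$ below $\eta$. By Appendix A.1 and the triangle inequality, for fixed $\eta\in(0,1)$,

$$\|O-O'\|_{L^2}\le2\sqrt\eta+\eta^{-1}\|A-A'\|_{L^2}+o(1). \tag{10}$$

Take $F$ from Theorem 2 with $m=\lceil d\log d\rceil$, at noise level $t_0:=c/\kappa$. Then $\|F-F'\|_{L^2}^2\le2c+o(1)$.

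Draw $U$ with i.i.d. $\mathcal N(0,1/d)$ entries, independently of $(X,X')$. Because $F$ and $F'$ have orthonormal rows, each of $A=FU$ and $A'=F'U$ has i.i.d. $\mathcal N(0,1/d)$ entries. Moreover $\|A-A'\|_{L^2}=\|F-F'\|_{L^2}$. Applying (10) with $\eta=c^{1/3}$ gives
$$\tfrac12\|F_\square-F_\square'\|_{L^2}^2\le\tfrac12(2+\sqrt2)^2c^{1/3}+o(1)\le6c^{1/3}$$
for large $d$, where the expectation includes $U$.

Some fixed $U$ therefore achieves $\mathrm{Stab}_{t_0}(F_\square)\ge1-6c^{1/3}$. Monotonicity covers $t\le t_0$, and (5) covers $t\ge t_0$. ∎

### D.3 Proof of Corollary 3

The assumption on $M$ gives $\log\log(dM)=O(\log\log d)$. By Corollary 2, $S^\star\le e^{-c't\kappa}+o(1)$ for some constant $c'>0$. Hence $t\kappa\to\infty$ implies $S^\star\to0$, and $S^\star\to1$ implies $t\kappa\to0$.

Conversely, if $t\kappa\to0$, then Theorem 3 with arbitrarily small $c$ gives $S^\star\to1$. With $c=12^{-3}$, the same theorem gives $S^\star\ge2^{-\max(1,\,1728\,t\kappa)}$. So $S^\star\to0$ implies $t\kappa\to\infty$. ∎
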